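# Learning the Truly Optimal Policy under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounding-robust policy learning optimizes sharp bounds derived from the marginal sensitivity model. We ask how close a learner can come to the policy that is *actually* optimal, and we determine the minimax answer. For bounded outcomes, any fixed number of treatments, and sensitivity parameter $\Gamma$, the minimax regret is of order

$$
\min\Big\{1,\ \varepsilon_n+\frac{\log\Gamma}{\log\big(3+\frac{\log\Gamma}{h+\varepsilon_n}\big)}\Big\}.
$$

Here $\varepsilon_n$ is the rate in a randomized trial, and $h$ measures the effect heterogeneity that the covariates leave unexplained. The formula holds uniformly in $(n,\Gamma,h)$ and has an analogue for light-tailed outcomes. It has three consequences. (1) A learner that is given $\Gamma$ attains it for all $h$ at once, without an outcome model. Its regret vanishes when $h=0$, whereas policies computed from the sharp bounds keep a constant regret. (2) The rate can be attained knowing either $\Gamma$ or $h$, but not knowing neither. (3) For two treatments, outcomes in $[-1,1]$, and $h=0$, the minimax regret is $(1+o(1))\log\Gamma/(2\log n)$ for Hölder effects of any smoothness and dimension. Not knowing $\Gamma$ costs exactly a factor of two.

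## 1 Introduction

Treatment policies are often learned from records that omit some of the reasons why treatments were chosen. The marginal sensitivity model (MSM) of Tan (2006) limits the influence of these reasons through a parameter $\Gamma$. Hess et al. (2026) estimate the resulting upper bound on the policy value and minimize it.

Their paper raises two questions. First, its Section 4.3 interprets the minimizer of the bound as a minimizer of the true value, although the guarantee proved there is a one-sided inequality. *When can the truly optimal policy be learned?* Second, its experiments show good performance at $\Gamma=100$ when the data were generated with $\Gamma=7$. *Does a learner need $\Gamma$ at all?*

Sharpness seems to settle the first question negatively, since every value between the bounds is compatible with the data. The compatible explanations are not alike, however. Most of them require treatment to change the *shape* of the outcome distribution. In the synthetic benchmark of Hess et al., taken from Kallus et al. (2019), treatment only shifts that distribution. Confounding of strength $\Gamma$ changes tail probabilities by a bounded factor, while a shift of a light tail changes them by an unbounded factor. Bounds on means discard this information. We determine how much it is worth, including when the shift model is wrong by an unknown amount.

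Our **contributions** are as follows. (i) We find the minimax regret against the optimal policy, jointly in the sample size, the confounding strength, and the hidden heterogeneity. The MSM with unrestricted heterogeneity is a special case. (ii) We give a learner that attains this rate while the baseline outcome and the noise law vary arbitrarily with the covariates. Away from near-ties, its rate is polynomial when $h=0$. (iii) We show that it is necessary and sufficient to supply one of $\Gamma$ and $h$. (iv) For two treatments, we compute the exact minimax constant with and without knowledge of $\Gamma$.

## 2 Related work

**Policy learning from sensitivity bounds:** Kallus et al. (2019) and Kallus and Zhou (2021) learn policies under the MSM. Dorn and Guo (2023) derive sharp bounds on mean outcomes, Dorn et al. (2021) estimate them efficiently, and Hess et al. (2026) use them as a training objective. These guarantees concern the bounds or the best worst-case policy. Our benchmark is the optimal policy under the law that generated the data.

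**Identification from tails:** That tails can defeat selection is a known idea (Chamberlain, 1986; D'Haultfœuille and Maurel, 2013). Howard and Pimentel (2021) obtain infinite design sensitivity against Gaussian shifts. Closest to our setting, Wang and Miao (2024) identify and estimate effects through extreme conditional quantiles when the error is additive and light-tailed. The identification principle at $h=0$ is therefore not ours. We add the minimax theory, allow additivity to fail, and study what can be adapted to.

**Logarithmic rates under biased sampling:** Ma et al. (2024) show that a Gaussian mean can be estimated under bounded nonignorable missingness at the minimax rate $(\log n)^{-1/2}$, including with unknown contamination level. They also show that consistency is impossible for a general sub-Gaussian law. Ma et al. (2026) study adaptive confidence intervals with missing data and relate their model to the MSM. Cai et al. (2025) characterize when average effects are identified. Their sample complexity involves covering numbers of a class of covariate–outcome laws. We need no such class, because one treatment arm serves as the reference shape for another.

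**Techniques:** Our learner combines threshold-wise sensitivity bounds (cf. Masten and Poirier, 2018), inversion of a shift hypothesis (Rosenbaum, 1993), and minimum-distance selection over sets defined by pairs of candidates (Yatracos, 1985). Adaptation to $\Gamma$ follows the principle of Lepski (1990), and randomizing near ties follows Manski (2007).

**Research gap:** We know of no earlier minimax rate for the true regret under the MSM that accounts for effect heterogeneity. Nor do we know of a learner that is rate-optimal both with and without additivity, or of exact constants for this problem.

## 3 Problem setup

**Data:** We observe $n$ i.i.d. copies of $(X,A,Y)$, with $A\in\{0,\dots,K-1\}$ and $Y=Y[A]$. Smaller outcomes are better. There is an unobserved $U$ with $Y[a]\perp A\mid X,U$ for every $a$. The nominal propensity $e(a,x)=P(A=a\mid X=x)$ is at least $c$, where $0<c\le 1/K$. We treat it as known and remove this requirement in Section 4.3. With $e(a,x,u)=P(A=a\mid X=x,U=u)$, the MSM states

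$$
\Gamma^{-1}\le \frac{e(a,x)}{1-e(a,x)}\,\frac{1-e(a,x,u)}{e(a,x,u)}\le\Gamma .
$$

Equivalently,

$$
\frac{e(a,x)}{e(a,x,u)}\in[c^-(a,x),c^+(a,x)]\subseteq[\Gamma^{-1},\Gamma],\qquad c^\pm=e+\Gamma^{\pm1}(1-e). \tag{1}
$$

We write $\gamma=\log\Gamma$.

**Outcome tails:** For some $\alpha\in(1,\infty]$, we assume

$$
P(|Y[a]|>y\mid X)\le 2\exp(-y^\alpha)\qquad\text{for all }a\text{ and }y>0. \tag{2}
$$

For $\alpha=\infty$ this means $|Y[a]|\le1$. Put $\kappa=1-1/\alpha$. Up to rescaling, bounded outcomes have $\kappa=1$ and sub-Gaussian outcomes have $\kappa=1/2$. Condition (2) implies $\mathbb E[|Y[a]|\mid X]\le2$.

**Regret:** Let $Q(a,x)=\mathbb E[Y[a]\mid X=x]$ and $\tau_a(x)=Q(a,x)-Q(0,x)\in[-4,4]$. The regret of a possibly randomized policy is

$$
\operatorname{Reg}(\pi)=\mathbb E\Big[\sum_a\pi(a\mid X)Q(a,X)-\min_aQ(a,X)\Big].
$$

**Hidden heterogeneity:** We define

$$
h(P)=\max_{a\ge1}\ \mathbb E\int\big|P(Y[a]-\tau_a(X)>y\mid X)-P(Y[0]>y\mid X)\big|\,dy .
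$$

This is the average 1-Wasserstein distance between the centered outcome laws. It is at most $\max_a\mathbb E|Y[a]-Y[0]-\tau_a(X)|$, but it involves only marginal laws, which a trial would identify. It is zero if $Y[a]=Q(a,X)+g(X,U,\text{noise})$ for an arbitrary $g$. We always have $h(P)\le8$.

**Effect class:** Let $\mathcal T\ni0$ be a class of functions with values in $[-4,4]$. We say that it has *exponent* $p>0$ if there are positive constants $C_{\mathcal T},c_{\mathcal T},t_0$ such that:

- for $0<t\le1$, it has a sup-norm $t$-net of log-cardinality at most $C_{\mathcal T}t^{-p}$;
- for $0<t\le t_0$, it realizes every pattern of values $\pm t$ on some $\lceil c_{\mathcal T}t^{-p}\rceil$ points.

The unit Hölder ball of smoothness $\beta>0$ on $[0,1]^d$ has exponent $d/\beta$. We put $\varepsilon_n=n^{-1/(2+p)}$.

**Objective:** Let $\mathcal M(\Gamma,h)$ be the set of laws that satisfy the assumptions above, with $h(P)\le h$ and all $\tau_a\in\mathcal T$. No smoothness is imposed on $e$, on $Q(0,\cdot)$, or on the noise law. We seek

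$$
\mathcal R_n(\Gamma,h)=\inf_{\hat\pi}\ \sup_{P\in\mathcal M(\Gamma,h)}\mathbb E\operatorname{Reg}(\hat\pi).
$$

The answer is expressed through

$$
\Phi(\Gamma,h,\varepsilon)=\min\Big\{1,\ \varepsilon+\frac{\gamma}{\log^{\kappa}\big(3+\frac{\gamma}{h+\varepsilon}\big)}\Big\}.
$$

## 4 Optimal policies and minimax rates

We first show what sharp bounds miss (Section 4.1). We then present our learner (Section 4.2), its guarantee (Section 4.3), the matching lower bound (Section 4.4), and the exact constants (Section 4.5).

### 4.1 What sharp bounds miss

Let $Q^{\pm,*}(a)$ denote the sharp bounds on the mean of $Y[a]$, computed with a parameter $\Gamma'$ of the analyst's choice.

**Proposition 4.1.** *Let $K=2$ with no covariates. Fix $\Gamma>1$ and $\Gamma'\ge1$, and put $\Delta=(1-\Gamma^{-1})/36$. Consider laws satisfying (1) and (2).*

1. *There is a law with $h(P)=0$ under which the minimizer of $Q^{+,*}$ has regret $\Delta$.*
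2. *Every rule that depends only on the propensities, the observed means, and $Q^{\pm,*}$ has regret at least $\Delta$ under some law with $h(P)=0$.*
3. *There are a law with $h(P)=0$ and an unconfounded law under which the expected regrets of any learner sum to $\Delta$, for every $n$.*

*Proof.* See Supplement A.1. ∎

Parts 1 and 2 concern the population bounds, so better estimation of those bounds cannot help. Part 3 shows that no learner is consistent both under homogeneous effects and under unconfoundedness. Some input about $\Gamma$ or $h$ is necessary.

### 4.2 Learning from certified contrasts

Let $N_y(r)=\mathbf 1\{r>y\}-\mathbf 1\{0>y\}$, so that $r=\int N_y(r)\,dy$. For a candidate effect $f$ and a set $S$ of covariate values, put

$$
\hat T_a(y;f,S)=\mathbb P_n\Big[\frac{\mathbf 1\{A=a,\ X\in S\}}{e(a,X)}\,N_y\big(Y-f(X)\big)\Big].
$$

Inverse propensity weighting checks $f$ by integrating $\hat T_a(y;f,S)-\hat T_0(y;0,S)$ over $y$. We first remove, *at each $y$ separately*, the part of this difference that confounding could explain. Define the interval

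$$
I_\Gamma(v_1,v_0)=\{k_1v_1-k_0v_0:\ k_0,k_1\in[\Gamma^{-1},\Gamma]\},
$$

and let $\zeta_\Gamma(v_1,v_0)$ be its point closest to zero. The *certified contrast* is

$$
\hat Z_\Gamma(f,S)=\int\zeta_\Gamma\big(\hat T_a(y;f,S),\ \hat T_0(y;0,S)\big)\,dy .
$$

Let $\mathcal F$ be a finite set of candidates with values in $[-4,4]$. Put

$$
\mathcal S=\big\{\{f'-f''>\theta\}:f',f''\in\mathcal F,\ \theta\ge0\big\},\qquad \hat D_\Gamma(f)=\max_{S\in\mathcal S}|\hat Z_\Gamma(f,S)|.
$$

> **Algorithm 1.** Set $\hat\tau_0=0$. For each $a\ge1$, choose $\hat\tau_a\in\mathcal F$ by one of two rules.
>
> **Variant A (given $\Gamma$).** Minimize $\hat D_\Gamma(f)$.
>
> **Variant B (given $h$ and a tolerance $\varepsilon$).** Minimize
> $$\hat\Gamma(f)=\inf\big\{\Gamma_1\ge1:\ \hat D_{\Gamma'}(f)\le\min\{h,8(\Gamma'^2-1)\}+C_0\Gamma'\varepsilon\ \text{ for all }\Gamma'\ge\Gamma_1\big\},$$
> where $C_0=C_0(K,c)$ is the constant of Lemma A.2.
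>
> **Return** $\hat\pi(x)\in\arg\min_a\hat\tau_a(x)$.

Variant A has no tuning parameter other than $\mathcal F$. In particular, it does not select a quantile level.

### 4.3 Learning guarantees

Write $\|\cdot\|_1$ for the norm of $L^1(P_X)$.

**Theorem 4.2.** *Assume (1), (2), $h(P)\le h$, and $\min_{f\in\mathcal F}\|f-\tau_a\|_1\le b$ for all $a\ge1$. For $\delta\in(0,1)$, let*

$$
\varepsilon=b+\sqrt{\log(2|\mathcal F|/\delta)/n}.
$$

*There is $C=C(K,c,\alpha)$ such that, with probability at least $1-\delta$, both variants satisfy*

$$
\operatorname{Reg}(\hat\pi)\le\sum_a\|\hat\tau_a-\tau_a\|_1\le C\,\Phi(\Gamma,h,\varepsilon) \tag{3}
$$

*and, for all $\theta\in(0,1]$,*

$$
P_X\Big(Q(\hat\pi(X),X)-\min_aQ(a,X)>\theta\Big)\le\frac{C}{\theta}\exp\big\{C(\gamma/\theta)^{1/\kappa}\big\}\,(h+\varepsilon). \tag{4}
$$

*Proof.* See Supplement A.2. ∎

Variant A uses neither $h$ nor $\alpha$, so (3) holds at the true $h(P)$. It adds no homogeneity assumption to the MSM. Its regret is always $O(\varepsilon+\log\Gamma)$, and it improves automatically when $h(P)$ is small.

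Inequality (4) shows that the logarithm is caused by near-ties. Suppose $h=b=0$ and the best treatment wins by a fixed margin. Then the regret is $O(\sqrt{\log(2|\mathcal F|/\delta)/n})$ for *every* fixed $\Gamma$.

**Unknown propensities:** The proof uses $e$ only through $e\ge c$ and $e(a,x,u)/e(a,x)\in[\Gamma^{-1},\Gamma]$. It therefore applies to any fixed working propensity that is at least $c$ and within a factor $M$ of $e$, with $\Gamma$ replaced by $M\Gamma$. The constant $1/K$ qualifies with $M=1/c$. For $\Gamma$ bounded away from one, the rate in (3) is thus attained without estimating any nuisance function.

### 4.4 Minimax optimality

**Theorem 4.3.** *Let $\mathcal T$ have exponent $p$. There is $C=C(K,c,\alpha,\mathcal T)$ such that, for all $n\ge2$, $\Gamma\ge1$, and $h\ge0$,*

$$
C^{-1}\,\Phi(\Gamma,h,\varepsilon_n)\ \le\ \mathcal R_n(\Gamma,h)\ \le\ C\,\Phi(\Gamma,h,\varepsilon_n).
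$$

*With $\mathcal F$ an $\varepsilon_n$-net of $\mathcal T$, Variant A attains the upper bound without knowing $h$, and Variant B attains it without knowing $\Gamma$.*

*Proof.* See Supplement A.3. ∎

By (3), this is also the minimax rate for estimating the conditional effects in $L^1$. The table lists four regimes.

| Regime | Order of the minimax regret |
|---|---|
| No confounding | $\varepsilon_n$ |
| Unrestricted heterogeneity | $\min\{1,\ \varepsilon_n+\log\Gamma\}$ |
| Fixed $\Gamma>1$, $n\to\infty$, then $h\to0$ | $\log\Gamma/\log^\kappa(1/h)$ |
| Fixed $\Gamma>1$, $h=0$, $n\to\infty$ | $\log\Gamma/(\log n)^\kappa$ |

The lower-bound proof also applies to $\alpha=1$, where $\kappa=0$. Exponential tails therefore do not suffice for consistency.

### 4.5 Exact constants and the price of not knowing $\Gamma$

**Theorem 4.4.** *Let $K=2$, and let $\mathcal T$ be the unit Hölder ball of any smoothness $\beta>0$ on $[0,1]^d$. For fixed $\Gamma>1$, put $w_n=\log\Gamma/(\log n)^\kappa$.*

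1. *$\mathcal R_n(\Gamma,0)=(\tfrac12+o(1))\,w_n$.*
2. *One learner, using neither $\Gamma$ nor $\alpha$, has worst-case expected regret at most $(1+o(1))w_n$ on $\mathcal M(\Gamma,0)$ for every $\Gamma>1$.*
3. *If a learner has worst-case expected regret $o((\log n)^{-\kappa})$ on $\mathcal M(1,0)$, then its worst-case expected regret on $\mathcal M(\Gamma,0)$ is at least $(1-o(1))w_n$.*

*Proof.* See Supplement A.4. ∎

Consider a learner that is asymptotically within one fixed factor of $\mathcal R_n(\Gamma,0)$ for every $\Gamma>1$. It meets the condition of part 3, as one sees by letting $\Gamma\downarrow1$. Adaptation to $\Gamma$ therefore costs exactly a factor of two. Dimension, smoothness, and overlap do not enter the leading term. The learners in parts 1 and 2 require only binning and sorting.

**Conclusion:** The regret caused by bounded confounding is governed jointly by $\Gamma$ and by hidden effect heterogeneity, and knowing either one suffices to attain the minimax rate. The worst-case gain over bound-based policies is logarithmic, which our lower bounds show to be unavoidable. Algorithm 1 searches over $\mathcal F$ and can be expensive. It also does not certify improvement over a baseline, a task for which sensitivity bounds remain the appropriate tool.

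## References

- Cai, Kalavasis, Mamali, Mehrotra, and Zampetakis (2025). What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. arXiv:2506.04194.
- Chamberlain (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32.
- D'Haultfœuille and Maurel (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory* 29.
- Dorn and Guo (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA* 118.
- Dorn, Guo, and Kallus (2021). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449.
- Hess, Frauen, Melnychuk, and Feuerriegel (2026). Efficient and sharp off-policy learning under unobserved confounding. *ICLR*. arXiv:2502.13022.
- Howard and Pimentel (2021). The uniform general signed rank test and its design sensitivity. *Biometrika* 108.
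- Kallus, Mao, and Zhou (2019). Interval estimation of individual-level causal effects under unobserved confounding. *AISTATS*.
- Kallus and Zhou (2021). Minimax-optimal policy learning under unobserved confounding. *Management Science* 67.
- Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.
- Ma, Verchand, Berrett, Wang, and Samworth (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
- Ma, Verchand, Gao, and Samworth (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.
- Manski (2007). Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics* 139.
- Masten and Poirier (2018). Identification of treatment effects under conditional partial independence. *Econometrica* 86.
- Rosenbaum (1993). Hodges–Lehmann point estimates of treatment effect in observational studies. *JASA* 88.
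- Tan (2006). A distributional approach for causal inference using propensity scores. *JASA* 101.
- Wang and Miao (2024). Extreme-based causal effect identification and inference with endogenous exposures and a light-tailed error. arXiv:2408.06211.
- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.

## A Proofs

**A construction used in all lower bounds.** Take laws $P_0,P_1$ on $\mathbb R$ with $r=dP_1/dP_0\in[\Gamma^{-1},\Gamma]$, and a map $\varphi$. Let $A$ be uniform. Draw $U\sim P_1$ if $A=1$ and $U\sim P_0$ otherwise. Set

$$
Y[1]=\varphi(U),\qquad Y[a]=U\quad(a\ne1). \tag{5}
$$

By Bayes' rule, conditioning on $U$ multiplies the odds of treatment 1 by $r(U)$. It multiplies the odds of any other treatment by $(K-1)/(K-2+r(U))$, which lies between $1$ and $1/r(U)$. So the MSM holds. If $\varphi(u)=u+t$, then $\tau_1=t$ and $h(P)=0$.

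We also use that (2) holds trivially for $y\le\log2$ when $\alpha<\infty$. In particular, every law on $[-\log2,\log2]$ satisfies (2) for all $\alpha$.

### A.1 What sharp bounds miss

*Proof of Proposition 4.1.* Split $[-\frac12,\frac12]$ into three blocks of length $\frac13$. Let $P_0$ be uniform within each block, with masses $m,1-2m,m$, where $m=1/(1+\Gamma')$. On the block with center $z$, set

$$
r(u)=1-216\,\Delta\,(u-z).
$$

Then $|r-1|\le36\Delta=1-\Gamma^{-1}$, so $r\in[\Gamma^{-1},\Gamma]$. The variance within a block is $1/108$. Hence $P_1$ has the same block masses as $P_0$, and each of its block means is smaller by $2\Delta$. Use (5) with $\varphi(u)=u+t$ and $t\in\{\Delta,2\Delta\}$. All outcomes lie in $[-\log2,\log2]$.

For continuous outcomes, $Q^{+,*}$ is the mean of $Y$ under weights $c^-$ below and $c^+$ above its $(1-m)$-quantile, with $c^\pm$ computed at $\Gamma'$ (Dorn and Guo, 2023). The bound $Q^{-,*}$ uses $c^+$ below and $c^-$ above the $m$-quantile. These weights have mean one. Both bounds and the observed mean are therefore convex combinations of block means, with the same coefficients in both arms. For each of the three quantities, arm 1 minus arm 0 equals $t-2\Delta$.

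For $t=\Delta$, arm 1 has the smaller upper bound but is worse by $\Delta$. This proves part 1.

For $t=2\Delta$, all three quantities agree across arms. Exchanging the arms preserves them and reverses the effect. This proves part 2.

Finally, the observed law for $t=\Delta$ also arises from a randomized trial with effect $-\Delta$. The two expected regrets are $\Delta$ times the probabilities of choosing arm 1 and arm 0, respectively. This proves part 3. ∎

### A.2 Learning guarantee

Fix $a\ge1$, write $\tau=\tau_a$, and choose $f^\circ\in\mathcal F$ with $\|f^\circ-\tau\|_1\le b$. Define $T_a$, $Z_\Gamma$, and $D_\Gamma=\sup_S|Z_\Gamma|$ by replacing $\mathbb P_n$ with $\mathbb E$. We write $P(S)=P(X\in S)$.

**Lemma A.1 (population analysis).** *We have*

$$
D_\Gamma(f^\circ)\le b+\min\{h,8(\Gamma^2-1)\}. \tag{6}
$$

*For every $f\in\mathcal F$ and $\theta\ge0$,*

$$
\|f-\tau\|_1\le\theta+2b+2D_\Gamma(f)+8(\Gamma^2-1)\,P(|f-f^\circ|>\theta). \tag{7}
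$$

*For $\theta\in(0,1]$ and a constant $C=C(\alpha)$,*

$$
\theta\,P(|f-f^\circ|>\theta)\le\exp\big\{C+C(\gamma/\theta)^{1/\kappa}\big\}\,\big(D_\Gamma(f)+h+b\big). \tag{8}
$$

*Proof.* **Step 1: comparison with the causal contrast.** Fix $f$ and $S$. Write $v_1(y)=T_a(y;f,S)$ and $v_0(y)=T_0(y;0,S)$. Their causal counterparts are

$$
\bar v_1(y)=\mathbb E[\mathbf 1_S(X)N_y(Y[a]-f(X))],\qquad \bar v_0(y)=\mathbb E[\mathbf 1_S(X)N_y(Y[0])].
$$

The function $N_y$ is nonnegative for $y\ge0$ and nonpositive for $y<0$. Conditioning on $(X,U)$ and using (1) therefore shows that $v_j(y)$ is $\bar v_j(y)$ times a number in $[\Gamma^{-1},\Gamma]$.

Consequently, $I=I_\Gamma(v_1,v_0)$ contains $\bar v_1-\bar v_0$. Its length is

$$
(\Gamma-\Gamma^{-1})(|v_1|+|v_0|)\le(\Gamma^2-1)(|\bar v_1|+|\bar v_0|).
$$

Since $\int|N_y(r)|\,dy=|r|$, we have $\int(|\bar v_1|+|\bar v_0|)\le8P(S)$. Thus

$$
\big|Z_\Gamma(f,S)-\mathbb E[\mathbf 1_S(\tau-f)]\big|\le8(\Gamma^2-1)P(S). \tag{9}
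$$

Let $\eta(y)$ be the value of $|\bar v_1(y)-\bar v_0(y)|$ at $f=f^\circ$. The identity $\int|N_y(r)-N_y(r')|\,dy=|r-r'|$ and the definition of $h(P)$ give

$$
\int\eta(y)\,dy\le h+b .
$$

Because $\zeta_\Gamma$ is the point of $I$ closest to zero, $|Z_\Gamma(f^\circ,S)|\le h+b$. Together with (9), this proves (6).

Applying (9) to $\{f^\circ-f>\theta\}$ and $\{f-f^\circ>\theta\}$ gives

$$
\mathbb E\big[|f-f^\circ|\,\mathbf 1\{|f-f^\circ|>\theta\}\big]\le b+2D_\Gamma(f)+8(\Gamma^2-1)P(|f-f^\circ|>\theta),
$$

and (7) follows.

**Step 2: a wrong candidate shifts the tails.** Let $S=\{f^\circ-f>\theta\}$, and put

$$
G_+(y)=P(X\in S,\ Y[0]>y),\qquad G_-(y)=P(X\in S,\ Y[0]\le-y).
$$

On $S$ we have $Y[a]-f\ge Y[a]-f^\circ+\theta$. Hence

$$
P(X\in S,\ Y[a]-f>y)\ge G_+(y-\theta)-\eta(y-\theta).
$$

For $y\ge0$, this gives

$$
\min I\ \ge\ \Gamma^{-2}\bar v_1-\Gamma^2\bar v_0\ \ge\ \Gamma^{-2}\big[G_+(y-\theta)-\Gamma^4G_+(y)\big]-\Gamma^2\eta(y-\theta).
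$$

For $y<0$, it gives

$$
\min I\ \ge\ \Gamma^{2}\bar v_1-\Gamma^{-2}\bar v_0\ \ge\ \Gamma^{-2}\big[G_-(-y)-\Gamma^4G_-(\theta-y)\big]-\Gamma^2\eta(y-\theta).
$$

The positive part of $\zeta_\Gamma$ is $(\min I)_+$. Its negative part is at most $\eta(y)$, because $I$ contains $\bar v_1-\bar v_0\ge-\eta(y)$. Writing $g_\pm(y)=(G_\pm(y)-\Gamma^4G_\pm(y+\theta))_+$, we obtain

$$
Z_\Gamma(f,S)\ge\Gamma^{-2}J-(1+\Gamma^2)(h+b),\qquad J=\int_{-\theta}^\infty g_++\int_0^\infty g_- . \tag{10}
$$

**Step 3: a light tail cannot absorb the shift.** We have $G_+(-\theta/2)+G_-(\theta/2)=P(S)$. So for one of the choices

$$
(G,g,y_0)=(G_+,g_+,-\theta)\quad\text{or}\quad(G_-,g_-,0),
$$

we have $G\ge P(S)/2$ on $[y_0,y_0+\theta/2]$. Iterating $G(y)\le g(y)+\Gamma^4G(y+\theta)$ gives, for $y$ in this interval,

$$
\tfrac12P(S)\le\Gamma^{4m}\sum_{j=0}^{m-1}g(y+j\theta)+\Gamma^{4m}G\big((m-1)\theta\big). \tag{11}
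$$

Take $z_0=\max\{5,(16\gamma/\theta)^{1/(\alpha-1)}\}$, with $z_0=5$ if $\alpha=\infty$. Let $m=1+\lceil z_0/\theta\rceil$ and $z=(m-1)\theta\ge z_0$.

If $\alpha=\infty$, the last term of (11) vanishes. Otherwise $4\gamma m\le8\gamma z/\theta\le z^\alpha/2$, and (2) bounds that term by

$$
2P(S)\exp(-z^\alpha/2)\le P(S)/4.
$$

The translates of $[y_0,y_0+\theta/2]$ by multiples of $\theta$ are disjoint. Integrating (11) therefore yields

$$
J\ge\tfrac18\,\theta\,\Gamma^{-4m}P(S).
$$

Moreover, $4\gamma m\le8\gamma z_0/\theta\le C+C(\gamma/\theta)^{1/\kappa}$. The remaining powers of $\Gamma$ in (10) obey a bound of the same form, since $\gamma\le\gamma/\theta\le1+(\gamma/\theta)^{1/\kappa}$. This bounds $\theta P(S)$ as in (8).

Changing the signs of all outcomes and candidates changes the sign of $Z_\Gamma$. The same bound thus holds for $\{f-f^\circ>\theta\}$, which proves (8). ∎

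Next, define the sampling error

$$
\xi=\max_{a\ge1}\ \sup_{f\in\mathcal F,\,S\in\mathcal S}\int\Big(|(\hat T_a-T_a)(y;f,S)|+|(\hat T_0-T_0)(y;0,S)|\Big)\,dy .
$$

The endpoints of $I_\Gamma$ are $\Gamma$-Lipschitz in each argument, and hence so is $\zeta_\Gamma$. Therefore

$$
|\hat D_{\Gamma'}(f)-D_{\Gamma'}(f)|\le\Gamma'\xi\qquad\text{for all }f\in\mathcal F,\ \Gamma'\ge1. \tag{12}
$$

**Lemma A.2 (sampling error).** *There is $C_0=C_0(K,c)\ge1$ such that, if $\varepsilon\le1$, then $b+\xi\le C_0\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Fix $y$. Every summand of $\hat T_a$ is bounded in absolute value by $E_i=c^{-1}\mathbf 1\{|Y_i|+4\ge|y|\}$.

For fixed $(a,f,f',f'')$, the sets $\{f'-f''>\theta\}$ are nested. After symmetrization, and conditionally on the data, the supremum over $\theta$ is thus at most the largest absolute partial sum of one Rademacher series. By the maximal form of Hoeffding's inequality, this exceeds $t$ with probability at most $2\exp(-t^2/(2\sum_iE_i^2))$.

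A union bound over at most $K|\mathcal F|^3$ such families bounds the expected supremum at $y$ by

$$
C\sqrt{\log(2|\mathcal F|)\,P(|Y|+4\ge|y|)/n}.
$$

By (2), $P(|Y|>z)\le2K\exp(-z)$ for $z\ge1$. Integration over $y$ gives $\mathbb E\xi\le C\sqrt{\log(2|\mathcal F|)/n}$.

Replacing observation $i$ changes $\xi$ by at most $C(1+|Y_i|+|Y_i'|)/n$. The $i$th Doob martingale difference of $\xi$ is therefore bounded by $C(1+|Y_i|)/n$, and is conditionally sub-exponential with scale $C/n$. Bernstein's inequality for martingales gives

$$
\xi\le\mathbb E\xi+C\sqrt{\log(1/\delta)/n}+C\log(1/\delta)/n
$$

with probability at least $1-\delta$. The last term is absorbed because $\varepsilon\le1$. ∎

*Proof of Theorem 4.2.* At every $x$, the excess loss of $\hat\pi$ is at most $\sum_a|\hat\tau_a(x)-\tau_a(x)|$. This gives the first inequality in (3). The remaining claims are trivial if $\varepsilon>1$. Otherwise, work on the event of Lemma A.2 and put $\varepsilon'=C_0\varepsilon$.

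We claim that both variants satisfy

$$
D_\Gamma(\hat\tau_a)\le\min\{h,8(\Gamma^2-1)\}+2\Gamma\varepsilon'. \tag{13}
$$

For Variant A, this follows from (6) and (12). For Variant B, note that the MSM holds at every $\Gamma'\ge\Gamma$. So (6) and (12) give $\hat\Gamma(f^\circ)\le\Gamma$, and hence $\hat\Gamma(\hat\tau_a)\le\Gamma$. By continuity in $\Gamma'$, the defining inequality holds for $\hat\tau_a$ at $\Gamma'=\Gamma$. Another use of (12) gives (13).

Substituting (13) into (7) with $\theta=0$ gives

$$
\|\hat\tau_a-\tau_a\|_1\le C(\Gamma\varepsilon'+\Gamma^2-1). \tag{14}
$$

For $\theta\in(0,1]$, we have $(\Gamma^2-1)/\theta\le\exp(4\gamma/\theta)$. So (7), (8), and (13) give, for some $C_1\ge1$,

$$
\|\hat\tau_a-\tau_a\|_1\le\theta+\exp\big\{C_1+C_1(\gamma/\theta)^{1/\kappa}\big\}(h+\varepsilon'). \tag{15}
$$

If $\gamma=0$, (14) suffices. Otherwise set $\ell=\log(3+\gamma/(h+\varepsilon'))$ and $\theta=\gamma(2C_1/\ell)^\kappa$. There are three cases.

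- If $\theta>1$, then $\Phi(\Gamma,h,\varepsilon')\ge1/(2C_1)$, while the error is at most 8.
- If $\theta\le1$ and $\gamma\ge h+\varepsilon'$, then $h+\varepsilon'\le4\gamma\exp(-\ell)$. The right side of (15) is at most $\theta+C\gamma\exp(-\ell/2)\le C\gamma/\ell^\kappa$.
- If $\theta\le1$ and $\gamma<h+\varepsilon'$, then $\ell<2$ and $\gamma\le\theta\le1$. The right side of (14) is at most $C(\varepsilon'+\gamma/\ell^\kappa)$.

Since the error never exceeds 8, it is at most $C\Phi(\Gamma,h,\varepsilon')$ in all cases. Concavity gives $\log(3+x/k)\ge k^{-1}\log(3+x)$ for $k\ge1$. Thus $\Phi(\Gamma,h,k\varepsilon)\le k\Phi(\Gamma,h,\varepsilon)$, and (3) follows.

For (4), an excess loss above $\theta$ requires $|\hat\tau_a-f^\circ|>\theta/(2K)$ or $|f^\circ-\tau_a|>\theta/(2K)$ for some $a$. Bound the first event by (8) and (13), and the second by Markov's inequality. ∎

### A.3 Minimax rate

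*Proof of Theorem 4.3.* For the upper bound, apply Theorem 4.2 with $b=\varepsilon_n$ and $\delta=1/n$. Then $\varepsilon\le C\varepsilon_n$, and the failure event contributes at most $4/n$.

For the lower bound, let $H$ denote the $L^2$ distance between square roots of densities. Total variation is at most $H$, and $H^2$ is subadditive over products. Let $c_1\le\min\{1/48,t_0/2\}$ be a sufficiently small constant.

**Step 1: a shift that confounding almost conceals.** For $L\ge7$, set

$$
R=L^{1/\alpha}/3,\qquad\lambda=12L^\kappa,\qquad\psi(y)=\min\{1,(2-|y|/R)_+\}^2 .
$$

Then $\lambda R=4L$ and $R\ge1/3$. Let $g_{s,t}$ be the density obtained by normalizing $\frac\lambda2\exp(-\lambda|y-s|)\,\psi(y-t)$. For $|t|\le1/48$, use (5) with $P_0=g_{0,0}$ and $P_1=g_{-t,0}$.

Both normalizing constants are at least $1-\exp(-2L)\ge1/2$. The likelihood ratio lies in $[\Gamma_t^{-1},\Gamma_t]$, where

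$$
\Gamma_t=\exp(2\lambda|t|)\le\exp(L/2).
$$

In particular, the MSM holds whenever $|t|\le c_1\min\{1,\gamma/L^\kappa\}$.

Given $A=1$, the variable $U+t$ has density $g_{0,t}$. The difference $\sqrt{\psi(y-t)}-\sqrt{\psi(y)}$ is at most $|t|/R$ in absolute value. It vanishes on $|y|\le R/2$, whose complement has Laplace mass $\exp(-2L)$. Using $\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x'\|$, we obtain

$$
H(g_{0,t},g_{0,0})\le\frac{3|t|}{R}\exp(-L)\le9|t|\exp(-L). \tag{16}
$$

Both densities are supported in one interval of length $5R$. Their 1-Wasserstein distance therefore satisfies

$$
W_1(g_{0,t},g_{0,0})\le15|t|\exp(-L). \tag{17}
$$

We use two choices of $\varphi$: the shift $u+t$, and the increasing map $\varphi_t$ that transports $P_1$ to $P_0$. In either case, every potential outcome is supported in $[-3R,3R]$ and has density at most $\lambda\exp(-\lambda(|y|-2|t|))$. This verifies (2) for $\alpha=\infty$. For finite $\alpha$ and $1/2\le y\le3R$, the tail probability is at most

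$$
2\exp(-\lambda y/2)\le2\exp(-y^\alpha),
$$

because $y^{\alpha-1}\le L^\kappa$. So (2) holds in all cases.

**Step 2: the cost of heterogeneity.** Let $h>0$ and $\gamma>0$. Take

$$
L=7\log(3+\gamma/h),\qquad t=c_1\min\{1,\gamma/L^\kappa\},\qquad\varphi=\varphi_t.
$$

Every arm then has observed law $P_0$. Under $P_1$, the mean of $|\varphi_t(U)-U-t|$ equals the left side of (17). Under $P_0$ it is at most $\Gamma_t$ times as large. Hence

$$
\mathbb E|\varphi_t(U)-U-t|\le15\,t\exp(-L/2)\le t/2 .
$$

It follows that $\tau_1\in[t/2,3t/2]$ and $h(P)\le30\,t\exp(-L/2)\le h$.

The mirror image of this law has effect $-\tau_1$ and the same observed distribution. Place $X$ at a point where $\mathcal T$ realizes both values. The two expected regrets sum to $\tau_1$, so $\mathcal R_n\ge t/4$.

**Step 3: the cost of a finite sample under confounding.** Let $\gamma>0$. Take

$$
L=(7+p)\log(3+\gamma/\varepsilon_n),\qquad t=c_1\min\{1,\gamma/L^\kappa\}.
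$$

Let $X$ be uniform on $m=\lceil c_{\mathcal T}t^{-p}\rceil$ points on which $\mathcal T$ realizes every pattern $\pm t$. For $\sigma\in\{\pm1\}^m$, use Step 1 at point $j$ with parameter $\sigma_jt$ and the shift map. All these laws have $h(P)=0$.

Suppose two sign vectors differ in one coordinate. By (16) and $n=\varepsilon_n^{-(2+p)}$, their $n$-sample laws satisfy

$$
H^2\le\frac nm\,(18t)^2\exp(-2L)\le Cc_1^{2+p}(\gamma/\varepsilon_n)^{2+p}\exp(-2L)\le\tfrac14 .
$$

Their total variation distance is thus at most $1/2$. Treatment 1 is the unique best choice at that point under one law, and the unique worst under the other. The two error probabilities of any learner therefore average at least $1/4$. Averaging over points and signs, as in Assouad's lemma, gives $\mathcal R_n\ge t/4$.

**Step 4: the unconfounded rate.** Repeat Step 3 with $t=c_1\varepsilon_n$ and with $P_0=P_1$ proportional to $\psi$, where now $R=1/4$. Outcomes lie in $[-\log2,\log2]$. The square root of the density is Lipschitz, so neighboring sample laws have $H^2\le Cnt^{2+p}\le1/4$. Hence $\mathcal R_n\ge c_1\varepsilon_n/4$.

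Finally,

$$
\log\Big(3+\frac{\gamma}{h+\varepsilon_n}\Big)\ge\frac12\log\Big(3+\frac{\gamma}{\max\{h,\varepsilon_n\}}\Big).
$$

So the largest of the bounds from Steps 2–4 is at least $C^{-1}\Phi(\Gamma,h,\varepsilon_n)$. ∎

### A.4 Exact constants

*Proof of Theorem 4.4.* **Step 1: the estimator.** Partition $[0,1]^d$ into $M_n$ equal cubes with side of order $(\log n)^{-2/\min\{\beta,1\}}$. Then $M_n$ is polylogarithmic in $n$. Within a cube $S$, the effect $\tau=\tau_1$ differs from its value $\tau_S$ at the center by at most $\omega_n=C(\log n)^{-2}=o(w_n)$.

Cubes with $P(S)<1/(M_n\log^2n)$ contribute $o(w_n)$ to the regret in total. We analyze the others. Define

$$
G_a^\pm(y)=\mathbb E\Big[\frac{\mathbf 1\{A=a,\ X\in S,\ \pm Y>y\}}{e(a,X)}\Big],\qquad q_a^\pm(s)=\inf\{y:G_a^\pm(y)\le\exp(-s)\}.
$$

Let $\hat q_a^\pm$ be the empirical versions. With $s_0=\sqrt{\log n}$ and $s_1=\log n-\sqrt{\log n}$, set

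$$
\hat\tau_S=\frac{1}{2(s_1-s_0)}\int_{s_0}^{s_1}\Big[(\hat q_1^+-\hat q_0^+)(s)-(\hat q_1^--\hat q_0^-)(s)\Big]\,ds .
$$

If an empirical quantile is infinite, set $\hat\tau_S=0$. This estimator uses neither $\Gamma$ nor $\alpha$.

**Step 2: confounding shifts the level by at most $\gamma$.** For two treatments, (1) gives $c^+(0,x)=\Gamma c^-(1,x)$ and $c^+(1,x)=\Gamma c^-(0,x)$. So at each $x$, the largest possible value of $e(a,x,u)/e(a,x)$ in one arm is $\Gamma$ times the smallest possible value in the other. Since $h(P)=0$, it follows that

$$
G_1^\pm(y\pm\tau_S+\omega_n)\le\Gamma G_0^\pm(y),\qquad G_0^\pm(y)\le\Gamma G_1^\pm(y\pm\tau_S-\omega_n).
$$

Inverting these inequalities gives

$$
q_0^\pm(s-\gamma)-\omega_n\ \le\ q_1^\pm(s)\mp\tau_S\ \le\ q_0^\pm(s+\gamma)+\omega_n. \tag{18}
$$

**Step 3: sampling shifts the level negligibly.** Fix $\rho\in(0,1)$, and let $s\in\rho\mathbb Z\cap[s_0-2,s_1+2]$. The weighted population mass of $\{\pm Y>q_a^\pm(s)\}$ is at most $\exp(-s)$. That of $\{\pm Y\ge q_a^\pm(s)\}$ is at least $\exp(-s)$.

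The summands lie in $[0,1/c]$, and $n\exp(-s)\ge\exp(\sqrt{\log n}-2)$. By the multiplicative Chernoff bounds, the corresponding empirical masses are at most $\exp(\rho-s)$ and greater than $\exp(-\rho-s)$, respectively. There are only polylogarithmically many such statements, so all of them hold with probability $1-O(1/n)$.

On this event, $\hat q_a^\pm(s-\rho)\le q_a^\pm(s)\le\hat q_a^\pm(s+\rho)$ on the grid. Monotonicity then gives

$$
q_a^\pm(s-2\rho)\le\hat q_a^\pm(s)\le q_a^\pm(s+2\rho)\qquad\text{for all }s\in[s_0,s_1]. \tag{19}
$$

**Step 4: averaging over levels.** For nondecreasing $q$ and $r_1\le r_2$,

$$
\int_{s_0}^{s_1}[q(s+r_2)-q(s+r_1)]\,ds\le(r_2-r_1)\,[q(s_1+r_2)-q(s_0+r_1)].
$$

Put $s_0'=s_0-\gamma-2$ and $s_1'=s_1+\gamma+2$. Combining this inequality with (18) and (19) gives

$$
|\hat\tau_S-\tau_S|\le\omega_n+\frac{\gamma+4\rho}{2(s_1-s_0)}\sum_{\pm}\big[q_0^\pm(s_1')-q_0^\pm(s_0')\big].
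$$

For large $n$, (1) and (2) imply $q_0^\pm(s_1')\le(\log n)^{1/\alpha}$. Also $q_0^+(s_0')+q_0^-(s_0')\ge0$. Otherwise the two tails would cover the line, which would force $P(S)\le2\exp(-s_0')$ and contradict the lower bound on $P(S)$.

Hence, on all retained cubes and uniformly over $\mathcal M(\Gamma,0)$,

$$
|\hat\tau_S-\tau(x)|\le w':=\frac{\gamma+4\rho+o(1)}{(\log n)^\kappa}.
$$

Choosing treatment 1 exactly when $\hat\tau_S<0$ loses at most $w'$ at each such $x$. Letting $\rho\downarrow0$ proves part 2.

If $\Gamma$ is known, choose treatment 1 with probability $\frac12-\hat\tau_S/(2w_n)$, clipped to $[0,1]$. The expected loss at $x$ is at most

$$
|\tau(x)|\,\frac{(w_n+w'-|\tau(x)|)_+}{2w_n}\le\frac{(w_n+w')^2}{8w_n}.
$$

Letting $\rho\downarrow0$ proves the upper bound in part 1.

**Step 5: lower bounds.** Let $X$ be constant, fix a small $\rho>0$, and set

$$
\lambda=(1+\rho)^2(\log n)^\kappa,\qquad R=\frac{(\log n)^{1/\alpha}}{1+\rho}.
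$$

Take $\mu,t$ with $\lambda|\mu|\le1$ and $\lambda|t-\mu|\le(1-\rho)\gamma$. Let $P_0$ and $P_1$ be Laplace laws with rate $\lambda$ and centers $0$ and $\mu-t$, both conditioned on $[-R,R]$. Use (5) with $\varphi(u)=u+t$.

Since $\lambda R=(1+\rho)\log n$, the conditioning removes mass $O(n^{-1-\rho})$. The likelihood ratio and its reciprocal are therefore at most $\Gamma^{1-\rho}(1+o(1))\le\Gamma$.

For large $n$, all outcomes are bounded by $(\log n)^{1/\alpha}$, and their tails are at most $C\exp(-\lambda y)$, with $C$ depending only on $\Gamma$. For finite $\alpha$ and $1/2\le y\le(\log n)^{1/\alpha}$, we have $y^\alpha\le y(\log n)^\kappa$. As $\lambda-(\log n)^\kappa\to\infty$, (2) holds for large $n$. These laws thus belong to $\mathcal M(\Gamma,0)$.

The observed laws of the two arms are within $O(n^{-1-\rho})$ in total variation of Laplace laws centered at $0$ and $\mu$. Hence samples with the same $\mu$ and different $t$ are at total variation distance $o(1)$.

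For part 1, take $\mu=0$ and $t=\pm(1-\rho)\gamma/\lambda$. The larger of the two expected regrets is at least $(1-o(1))|t|/2$.

For part 3, take $\mu=\rho/\lambda$. The law with $t=\mu$ is unconfounded, and treatment 1 is worse by $\rho/\lambda$. By hypothesis, the learner chooses treatment 1 with probability $o(1)$. It must then do the same under $t=\mu-(1-\rho)\gamma/\lambda$, where its expected regret is

$$
(1-o(1))\,\frac{(1-\rho)\gamma-\rho}{\lambda}.
$$

Letting $\rho\downarrow0$ completes both lower bounds. ∎
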